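# The cost of learning the ideal dictionary below the compressed sensing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large an image must be for its *ideal dictionary*, the one learned from the complete image, to be matched from compressive block measurements. Consider $N$ arbitrary blocks of size $n$, with $m$ measurements per block, $p\ge n$ atoms and effective sparsity $k$. Although a dictionary has only $np$ parameters, we prove that $p^{\Omega(k)}$ blocks are necessary when $m$ is below a constant multiple of $k\log p$. This holds for every non-adaptive block measurement scheme, every algorithm and every nontrivial accuracy, when $p$ is large relative to $k$ and $n\ge\sqrt p$. With fewer blocks, the ideal dictionary can remove 99% of the misfit while the learned one removes less than 1%. A second construction gives $p^{k^{1-\kappa}}$, for every $\kappa>0$, already when $p$ is polynomial in $k$. The order of the exponent and the order of the threshold are both sharp. With independent Gaussian matrices, $p^{O(k)}$ blocks suffice for $m=1$, and $O((np/m)\log k)$ blocks suffice above the threshold.

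**Index Terms.** Blind compressed sensing, dictionary learning, spatial diversity, minimax lower bounds, approximate degree.

## I. Introduction

Compressed Sensing (CS) recovers a signal that is $k$-sparse in a known dictionary of $p$ atoms from about $k\log p$ linear measurements. Dictionary Learning (DL) fits the dictionary to a collection of signals, such as the blocks of an image. Blind Compressed Sensing (BCS) [2] combines the two, so that the dictionary must be learned from the measurements themselves.

With one sensing matrix for all blocks, BCS is ill-posed unless the dictionary is constrained. Aghagolzadeh and Radha [1] argued that *spatial diversity*, meaning a different random matrix for each block, can replace such constraints. They also proposed a target that needs no generative model: the learned dictionary should approach the ideal dictionary, which minimizes the DL objective on the complete image. Two questions about this target remain.

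- **Accuracy of the whole learning problem.** The error bound of [1] concerns one dictionary update with the sparse codes held fixed. It does not compare the final dictionary with the ideal one.
- **Exchanging measurements for blocks.** Spatial diversity suggests that more blocks can compensate for fewer measurements per block. For covariance estimation the price is polynomial, even at one measurement per block [6]. A parameter count suggests the same for DL.

We answer both questions in the minimax sense and show that the parameter count is misleading. Let $N^*$ be the number of blocks needed to come within a fixed $\epsilon$ per block of the ideal misfit on every image. For large $k$, for $p$ large relative to $k$, and for $\sqrt p\le n\le p$, Theorem 11 gives

$$
\begin{aligned}
p^{ck}&\le N^*\le p^{Ck} &&\text{if } 1\le m\le ck\log p,\\
c\,\frac{np}{m}&\le N^*\le C\,\frac{np}{m}\log k &&\text{if } Ck\log p\le m\le cn .
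\end{aligned}
$$

The main contribution is the lower bound $p^{ck}$ (Theorem 5), together with its counterpart for dictionaries of polynomial size (Theorem 7). Both bounds are information-theoretic, and they cover deterministic matrices and pixel sampling as well as Gaussian measurements. The upper bounds use standard tools and are included to establish sharpness.

Section II states the problem and reviews earlier work. Section III proves the lower bounds. Section IV gives the matching algorithm, and Section V concludes.

### A. Notation

As in [1], $x_j\in\mathbb R^n$ is block $j$, $\Phi_j\in\mathbb R^{m\times n}$ is its sensing matrix, $y_j=\Phi_jx_j$, and
$$\mathcal L_{\min}(x,D,\lambda)=\min_\alpha\ \tfrac12\|x-D\alpha\|^2+\lambda\|\alpha\|_1 .$$
Unmarked vector norms are Euclidean, $\mathbf 1_Y$ is the indicator vector of $Y$, and TV is total variation distance. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Auxiliary symbols are local to each proof. We use standard Gaussian concentration and covering bounds [18] freely.

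## II. Problem Statement and Prior Art

### A. The ideal dictionary

An *image* is any sequence $x_1,\dots,x_N$ in the unit ball of $\mathbb R^n$. Let $p\ge2$, and let $\mathcal D$ be the set of $n\times p$ matrices whose columns have norm at most one. This is the column normalization reviewed in [1]; the Frobenius normalization adopted there is not treated here. For $0<\lambda\le1$, an ideal dictionary minimizes
$$\psi(D)=\sum_{j=1}^N\mathcal L_{\min}(x_j,D,\lambda),\qquad D\in\mathcal D .$$

We call $k=\lambda^{-2}$ the *effective sparsity*, since a unit vector has at most $k$ coefficients above $\lambda$ in an orthonormal basis.

It is convenient to work with the misfit that a dictionary removes. Put $\mathcal A_D=\{\alpha:\|\alpha\|_1\le\sqrt k,\ \|D\alpha\|\le1\}$, and define the *gain* for any $v\in\mathbb R^n$ by
$$f_D(v)=\max_{\alpha\in\mathcal A_D}\ \langle v,D\alpha\rangle-\tfrac12\|D\alpha\|^2-\lambda\|\alpha\|_1,\qquad F(D)=\frac1N\sum_jf_D(x_j).$$

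**Lemma 1.** *Let $D\in\mathcal D$ and $\|x\|\le1$.*

*(a) $f_D(x)=\frac12\|x\|^2-\mathcal L_{\min}(x,D,\lambda)\in[0,\frac12]$.*

*(b) If $\|D^Tx'\|_\infty\le\lambda$, then $f_D(x)\le\frac12\|x-x'\|^2$.*

*(c) For $0<\gamma\le1$ there is a set $\mathcal D_\gamma\subset\mathcal D$ of size at most $(3\sqrt k/\gamma)^{np}$ such that every $D$ is columnwise within $\gamma\lambda$ of some $D'\in\mathcal D_\gamma$. For this $D'$, $|f_D(x)-f_{D'}(x)|\le2\gamma$.*

*Proof.* Optimality of a Lasso solution under rescaling gives $\langle x,D\alpha\rangle=\|D\alpha\|^2+\lambda\|\alpha\|_1$. Hence $\alpha\in\mathcal A_D$, which proves (a). For (b), use $\langle x',D\alpha\rangle\le\lambda\|\alpha\|_1$ and complete the square. For (c), cover each column separately. The optimal residual has norm at most one, and exchanging $D$ and $D'$ with the code fixed moves it by at most $\gamma$. ∎

### B. Learning from block measurements

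**Definition 2.** A *block scheme* is a choice of $\Phi_1,\dots,\Phi_N$, deterministic or random with any joint law, made without seeing the image. A *learner* is a possibly randomized map from $(\Phi_j,y_j)_{j\le N}$ to some $\hat D\in\mathcal D$. The minimax excess misfit is
$$\mathcal E(N,m)=\inf_{\text{scheme, learner}}\ \sup_{\text{image}}\ \frac{\mathbb E\,\psi(\hat D)-\min_D\psi(D)}N .$$
We write $N^*(m,\epsilon)$ for the least $N_0$ such that $\mathcal E(N,m)\le\epsilon$ for all $N\ge N_0$.

By Lemma 1, the excess equals $\max F-\mathbb EF(\hat D)$. The zero dictionary has excess at most $\frac12$, so the nontrivial range is $\epsilon<\frac12$. The Block-based Independent Gaussian (BIG) scheme of [1] draws all matrix entries independently from $\mathcal N(0,1/m)$.

Earlier recovery guarantees assume a model for the data. The uniqueness results of [2]–[4] concern exactly sparse signals. In particular, [4] gives sufficient sample sizes that involve $\binom pk$, without showing that such sizes are necessary. The algorithm of [5] learns an incoherent dictionary from incomplete samples with random codes, using some complete samples for initialization. For complete data, about $np$ samples control the DL objective uniformly [7], and the minimax lower bounds of [8] are polynomial. The closest model-free result is the covariance theory of [6]. Exponential sample lower bounds have recently been proved for classification from erased coordinates [9]. We know of no earlier superpolynomial lower bound for DL from compressive measurements.

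Our proofs borrow several ideas.

- Lower bounds from moment matching are classical [17]. We use their duality with approximate degree [11], and Markov's inequality as in [10].
- Lemma 4(c) is a weak form of the generalized Hamming weight theorem for Reed–Muller codes [15].
- Section III-C iterates Zhandry's small-range distributions and adapts his interpolation argument [12]. The degree recursion that results is the one found by Bun and Thaler [13]. Sherstov [14] obtained nearly linear approximate degree with certificates of constant size.
- Section IV-A uses Radon inversion, as in random coefficient regression [16].

A degree lower bound by itself shows only that the misfit of one given dictionary is hard to estimate. To show that learning is hard, we must control the gain of *every* dictionary. The two constructions below are designed for this purpose.

## III. Mathematical Analysis

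We construct $J$ block distributions such that each has a good dictionary, but no dictionary is good for many of them. We then alter a small fraction of the blocks so that the measurements no longer reveal which distribution is present. This alteration is common to both constructions and is described first.

### A. Indistinguishability

Fix $0<\tau<1$, a set $\Omega$ of $r$ *positions*, and an alphabet $\Sigma$ with $r|\Sigma|\le n/2$. Identify $\Omega\times\Sigma$ with a set of coordinates of $\mathbb R^n$, and let $n_1\ge n/2$ be the number of remaining coordinates. A *word* $W:\Omega\to\Sigma$ with graph $X\subset\Omega\times\Sigma$ produces the block
$$x=u+z,\qquad u=\sqrt{(1-\tau)/r}\;\mathbf 1_X. \tag{1}$$
Here $z\sim\mathcal N(0,\frac{\tau}{2n_1}I)$ is independent of $W$ and lives on the remaining coordinates. We replace $z$ by zero if $\|z\|^2>\tau$, which has probability at most $e^{-cn}$. Thus $\|x\|\le1$.

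The word is drawn from a fixed conditional law given a hidden *state*, which lies in a finite product set. A function of the state has *degree at most $t$* if it is a sum of functions of at most $t$ coordinates each. Let $P_0,P_1,\dots,P_J$ be laws of the state, with expectations $\mathbb E_0,\dots,\mathbb E_J$. The index $\theta$ ranges over $1,\dots,J$.

**Lemma 3.** *Suppose that the following conditions hold.*

*(H1) For each $S\subset\Omega$, either the conditional law of $W|_S$ depends on at most $t$ coordinates of the state, or all its point masses are at most $\delta$ for every state.*

*(H2) $|\mathbb E_\theta g-\mathbb E_0g|\le\eta\max|g|$ for every $\theta$ and every $g$ of degree at most $t$.*

*(H3) For each $\theta$, some $D_\theta\in\mathcal D$ has $\mathbb E_\theta f_{D_\theta}(x)\ge a$. Every $D\in\mathcal D$ has $\frac1J\sum_\theta\mathbb E_\theta f_D(x)\le b$.*

*If $32m\le n\le p$ and $N\ge p^3$, then*
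$$\mathcal E(N,m)\ge a-b-J\eta-N\left(\sqrt{(8/\tau)^m\delta}+Ce^{-cn}\right)-C\sqrt{\frac{\log(kp)}p}. \tag{2}$$

*Proof.* **Step 1: matching the marginals.** By (H2) and the Hahn–Banach theorem, there is a signed measure $\sigma_\theta$ on states, with $\ell_1$ norm at most $\eta$, that agrees with $P_\theta-P_0$ on functions of degree at most $t$. In particular, its total mass is zero. Let $\sigma$ be the sum of the positive parts of the $\sigma_\theta$, and let $|\sigma|\le J\eta$ be its mass. Then
$$\pi_0=\frac{P_0+\sigma}{1+|\sigma|},\qquad \pi_\theta=\frac{P_\theta+\sigma-\sigma_\theta}{1+|\sigma|}$$
are probability measures that agree on functions of degree at most $t$. Moreover, $\mathrm{TV}(\pi_\theta,P_\theta)\le J\eta$.

Let $\xi$ be the difference between the laws of $W$ under $\pi_\theta$ and $\pi_0$. By (H1), its marginal on any $S$ is either zero or a difference of two probability vectors with entries at most $\delta$. In both cases,
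$$\|\xi_S\|^2\le2\delta. \tag{3}$$

**Step 2: one block and a Gaussian matrix.** Let $G=(G_0,G_1)$ be an $m\times n$ standard Gaussian matrix, split according to (1). First consider the observation $(G_0,\ G_0u+\sqrt{\tau/8}\,g)$, where $g$ is standard Gaussian. The product of its two marginal laws does not depend on $W$. Let $\varphi_W$ be its density relative to that product, and put $\varrho=(1-\tau)/(1-\tau+\tau/8)$.

For one row $\phi$ and its standardized measurement $\bar y$, Mehler's formula gives the density
$$\sum_{j\ge0}\varrho^{j/2}H_j(\bar y)\,H_j(\langle\phi,u\rangle/\|u\|),$$
where the $H_j$ are the orthonormal Hermite polynomials. Consequently,
$$\langle\varphi_W,\varphi_{W'}\rangle_{L^2}=\bigl(1-\varrho\,\mathrm{agr}(W,W')\bigr)^{-m},$$
where $\mathrm{agr}$ is the fraction of positions at which two words agree.

If $S$ is the set formed by $j$ independent uniform positions, then $\mathrm{agr}(W,W')^j=\mathbb P\{W|_S=W'|_S\}$. So (3) gives $\iint\mathrm{agr}^j\,d\xi\,d\xi=\mathbb E\|\xi_S\|^2\le2\delta$. Summing the binomial series,
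$$\Bigl\|\int\varphi_W\,d\xi(W)\Bigr\|_{L^2}^2\le2\delta(1-\varrho)^{-m}\le2\delta(8/\tau)^m .$$
The laws of this observation under $\pi_\theta$ and $\pi_0$ are therefore within $\sqrt{(8/\tau)^m\delta}$ in TV.

Since $m\le n_1/16$, we have $G_1G_1^T\succeq(n_1/4)I$ except with probability $e^{-cn}$. On this event, and before truncation of $z$, the vector $G_1z$ is conditionally Gaussian with covariance at least $(\tau/8)I$. Thus $(G,Gx)$ can be simulated from the preceding observation by drawing $G_1$ and adding noise. Its laws under $\pi_\theta$ and $\pi_0$ are within
$$\Delta=\sqrt{(8/\tau)^m\delta}+Ce^{-cn}.$$

**Step 3: an arbitrary scheme.** Draw $\theta$ uniformly, and draw $x_1',\dots,x_N'$ independently from (1) under $\pi_\theta$. Use the image $x_j=Ox_j'$, where $O$ is a uniformly random orthogonal matrix, and reveal $O$ to the learner. We may assume that each $\Phi_j$ has rank $m$, since enlarging its row space only helps the learner.

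Given $O$ and the matrices, the measurements of different blocks are independent under each of $\pi_\theta$ and $\pi_0$. The TV distance for block $j$ depends only on the row space of $\Phi_jO$. That space is uniformly distributed, like the row space of $G$, so the expected distance is at most $\Delta$. Replacing $\pi_\theta$ by $\pi_0$ therefore changes the law of all the learner's data by at most $N\Delta$.

Note that $f_D(Ox')=f_{O^TD}(x')$, and write $\bar F_\theta(D)=\mathbb E_{\pi_\theta}f_D(x')$. Under $\pi_0$, the output is independent of $\theta$. Hence (H3) gives
$$\mathbb E\,\bar F_\theta(O^T\hat D)\le b+J\eta/2+N\Delta,\qquad \mathbb E\max F\ge a-J\eta/2 .$$
Finally, Hoeffding's inequality on the net $\mathcal D_{1/p}$ gives $\mathbb E\sup_D|F(OD)-\bar F_\theta(D)|\le C\sqrt{\log(kp)/p}$. This proves (2). ∎

We record one estimate for verifying (H3). For a column $d$ of a fixed $D\in\mathcal D$ and a set $Y\subset\Omega\times\Sigma$, put
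$$d(Y)=\sum_{i\in Y}|d_i|,\qquad I(d)=\{i\in\Omega\times\Sigma:|d_i|>r^{-2}\}.$$
Then $|I(d)|\le r^4$. Except with probability $2pe^{-cn/r^2}$, every column satisfies $|\langle d,z\rangle|\le1/r$. On this event, for every column $d$ and every $Y\subset X$,
$$\left|\left\langle d,\sqrt{(1-\tau)/r}\,\mathbf 1_Y+z\right\rangle\right|\le\sqrt{(1-\tau)/r}\;d(Y\cap I(d))+2/r. \tag{4}$$

### B. The sharp lower bound

The words will be tables of low-degree polynomials, and the atoms will be their restrictions to hyperplanes. The dictionary will be slightly too small to list all restrictions to even one hyperplane. It can list them if one extra linear constraint holds on that hyperplane, and the learner will not know where such constraints hold.

Let $Q$ be prime, and put $\Omega=\mathbb F_Q^8$, $r=Q^8$ and $s=Q^7$. Let $1\le h<Q$, and let $\mathbb F_q$ be an extension of $\mathbb F_Q$. Let $\mathcal P$ be the space of polynomials over $\mathbb F_q$ in eight variables of degree at most $h$. For $S\subset\Omega$, let $V_S\subset\mathcal P^*$ be the span of the evaluations at points of $S$, and write $\operatorname{rk}S=\dim V_S$. Put
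$$\rho=\binom{h+8}8=\dim\mathcal P,\qquad\rho_1=\binom{h+7}7,\qquad\text{so that}\quad\rho/\rho_1=1+h/8 .$$

**Lemma 4.** *Let $H$ denote an affine hyperplane of $\Omega$.*

*(a) $\operatorname{rk}H=\rho_1$, and $V_S\subset V_H$ implies $S\subset H$. Distinct restrictions to $H$ of polynomials in $\mathcal P$ agree at no more than $hQ^6$ points.*

*(b) If $V_H\subset V_S$ for more than $h$ hyperplanes, then $\operatorname{rk}S=\rho$.*

*(c) If $\operatorname{rk}S<\rho_1$, then $|S|\le C_0hQ^6$, where $C_0\ge1$ is absolute.*

*(d) If $q>2^r$, there is $\chi_H\in V_H$ such that, for every $S$, $\chi_H\in V_S$ holds only if $V_H\subset V_S$.*

*Proof.* By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $h$ in seven variables has at most $hQ^6<Q^7$ zeros in $\mathbb F_Q^7$. This gives the rank and the agreement bound in (a). It also shows that a polynomial in $\mathcal P$ that vanishes on $H$ is divisible by the equation of $H$. If $V_S\subset V_H$, that equation vanishes on $S$, which completes (a).

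In (b), a polynomial in $\mathcal P$ that vanishes on $S$ has more than $h$ distinct linear factors, so it is zero.

For (c), fix a graded monomial order. Let $\mathcal M$ be the set of exponent vectors of the monomials that are not, on $S$, linear combinations of earlier monomials. Then $\mathcal M$ is a downward closed subset of $\{0,\dots,Q-1\}^8$ of size $|S|$. Exactly $\operatorname{rk}S$ of its elements have degree at most $h$.

An element of $\mathcal M$ with seven coordinates at least $h$ would force $\operatorname{rk}S\ge\rho_1$. So each element has two coordinates below $h$. Fix one of the 28 possible pairs. Divide those two coordinates by $8$ and the other six by $\lceil8Q/h\rceil$, rounding down. The result lies in $\mathcal M$ and has degree at most $h$, and each fiber of this map has size at most $64(9Q/h)^6$. Since $\rho_1\le(2h)^7$, part (c) follows.

For (d), at most $2^r<q$ proper subspaces of the form $V_S\cap V_H$ cannot cover $V_H$. ∎

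**Theorem 5.** *For every $0<\epsilon<\frac12$ there are $c,k_0>0$, depending only on $\epsilon$, with the following property. Let $k\ge k_0$, $p\ge p_0(k,\epsilon)$ and $\sqrt p\le n\le p$. Then*
$$\mathcal E(N,m)>\epsilon\qquad\text{whenever}\qquad m\le ck\log p\quad\text{and}\quad p^3\le N\le p^{ck}.$$

*Proof.* Put $\tau=(\frac12-\epsilon)/4$. Choose a prime $Q\in[\tau^2k/2,\tau^2k]$, and set $h=\lfloor\tau^2Q/(8C_0)\rfloor$. We take $k$ large and fixed, and $o(1)$ refers to $p\to\infty$.

**Construction.** Let $\mathcal H$ consist of the $L=Q^8$ hyperplanes on which the last coordinate is an affine function of the others. Split $\mathcal H$ into $J=Q^2$ groups $\mathcal H_\theta$, each a union of $Q^5$ parallel classes. Thus $|\mathcal H_\theta|=Q^6$, and each position lies on $Q^5$ members of each group.

Let $q$ be the largest power of $Q$ with $Q^6q^{L\rho_1-1}\le p$. Set
$$T=\lfloor p/(Q^6q^{L\rho_1-1})\rfloor,\qquad Z=Tq^{L\rho_1-1}.$$
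As $p\to\infty$, the number $T$ stays bounded and $q\to\infty$. For large $p$, therefore,
$$Q^6Z\le p\le2Q^6Z\le q^{L\rho_1}. \tag{5}$$

The state is a set $E\subset\mathcal H$ of *active* hyperplanes, viewed as an element of $\{0,1\}^{\mathcal H}$. Given $E$, draw independent polynomials $R_H$ for $H\in\mathcal H$. The polynomial $R_H$ is uniform on $\ker\chi_H$ if $H\in E$, and uniform on $\mathcal P$ otherwise. Draw also a uniform tag $i\in\{1,\dots,T\}$, and put
$$W(\omega)=\bigl(i,\ (R_H(\omega))_{H\in\mathcal H}\bigr).$$
Since $\rho_1\ge8$, we have $r|\Sigma|=rTq^L=O(p^{1/7})\le n/2$.

Under $P_0$, the set $E$ is empty. Under $P_\theta$, each member of $\mathcal H_\theta$ is active independently with probability $\beta=1/(\tau Q^5)$, and no other hyperplane is active.

Let $\mathcal H(S)=\{H\in\mathcal H:V_H\subset V_S\}$. Restriction to $S$ maps $\ker\chi_H$ onto the whole image of $\mathcal P$, unless $\chi_H\in V_S$, in which case one dimension is lost. By Lemma 4(d), for nonempty $S$ the conditional law of $W|_S$ depends only on $E\cap\mathcal H(S)$. It is uniform on a set of size
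$$T\,q^{\,L\operatorname{rk}S-|E\cap\mathcal H(S)|}. \tag{6}$$

**Conditions (H1) and (H2).** By Lemma 4(b), (5) and (6), condition (H1) holds with $t=h$ and
$$\delta=q^{-L(\rho-1)}\le p^{-h/8}.$$
If $g$ has degree at most $h$, then $\mathbb E_\theta g$ is a polynomial of degree at most $h$ in the activation probability. This polynomial is bounded by $\max|g|$ on $[0,1]$ and equals $\mathbb E_0g$ at zero. Markov's inequality for polynomials gives (H2) with $\eta=2h^2\beta$. Hence $J\eta\le1/(\tau Q)$.

**A good dictionary for each $\theta$.** A *pattern* is the graph of the restriction of a possible word to some $H\in\mathcal H$. It has $s$ elements. Distinct patterns share at most $hQ^6\le\tau^2s/8$ elements, by Lemma 4(a) and because distinct hyperplanes share at most $Q^6$ points.

Since $\mathcal H(H)=\{H\}$, exactly $Z$ patterns can occur on an active hyperplane $H$. Let $D_\theta$ contain the atoms $\mathbf 1_A/\sqrt s$ for these patterns $A$, over all $H\in\mathcal H_\theta$, padded with zero columns. By (5), $D_\theta\in\mathcal D$.

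Let $\alpha$ give the coefficient $\tau\sqrt{(1-\tau)/Q}$ to the atom of $W|_H$ for each $H\in E$. Then $D_\theta\alpha$ is obtained from $u$ by multiplying its entry at position $\omega$ by $\tau N_\omega$, where $N_\omega$ counts the active hyperplanes through $\omega$. This count is binomial with mean $1/\tau$. Hence
$$\mathbb E_\theta\|u-D_\theta\alpha\|^2\le\tau,\qquad\lambda\,\mathbb E_\theta\|\alpha\|_1\le\sqrt{Q/k}\le\tau .$$
Since $z$ is orthogonal to $u$ and to all atoms, Lemma 1(a) lets us take $a=\frac12-2\tau$.

**No dictionary is good for many $\theta$.** Fix $D$, and assume that (4) holds. By Lemma 1(b), $f_D(x)=0$ unless some column $d$ has $|\langle d,x\rangle|>\lambda$. Since $\lambda\sqrt r\ge\tau\sqrt{s/2}$, the set $Y=X\cap I(d)$ then satisfies
$$d(Y)>\tau\sqrt s/2. \tag{7}$$
Let $S$ be the set of positions in $Y$. By the Cauchy–Schwarz inequality, $|S|>\tau^2s/4$. So Lemma 4(c) gives $\operatorname{rk}S\ge\rho_1$. There are two cases.

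First, suppose that $\operatorname{rk}S>\rho_1$ or that $\mathcal H(S)$ is empty. By (6), a fixed $Y$ of this kind lies in $X$ with probability at most $1/(qZ)$. There are at most $2^{r^4}$ choices of $Y\subset I(d)$.

Otherwise, $V_S=V_H$ for some $H\in\mathcal H$, so $S\subset H$. Then $X$ contains a pattern $A$ with $d(A)>\tau\sqrt s/2$. Suppose that $K$ patterns in total satisfy this inequality. The Cauchy–Schwarz inequality, applied to the sum of their indicators, gives
$$K^2\tau^2s/4\le Ks+K^2\tau^2s/8 .$$
Thus $K\le8/\tau^2$. A pattern on $H$ occurs under $P_\theta$ with probability at most $\beta\,\mathbf 1\{H\in\mathcal H_\theta\}/Z+1/(qZ)$.

Average over $\theta$, sum over the $p\le2Q^6Z$ columns, and use $f_D\le\frac12$. This gives
$$b\le\frac p2\left(\frac{8\beta}{\tau^2JZ}+\frac{2^{r^4}+8/\tau^2}{qZ}\right)+o(1)\le\frac8{\tau^3Q}+o(1).$$

**Conclusion.** We have $h\ge c'k$, where $c'>0$ depends only on $\epsilon$. Choose $c$ so that the hypotheses imply $(8/\tau)^m\le p^{h/16}$ and $N\le p^{h/64}$. Then (2) gives
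$$\mathcal E(N,m)\ge\tfrac12-2\tau-\frac8{\tau^3Q}-\frac1{\tau Q}-o(1),$$
which exceeds $\epsilon$ for large $k$ and $p$. ∎

The hard images are close to the usual sparse model. Under $P_\theta$, a block is a combination of at most $\tau k$ atoms on average, with mean squared error at most $2\tau$. The dictionary has coherence at most $\tau^2/8$. Passing to $\pi_\theta$ alters only a fraction $O(1/k)$ of the blocks.

### C. Dictionaries of polynomial size

The preceding proof needs $p$ to be exponential in a power of $k$. We now remove this requirement, with a small loss in the exponent and a smaller constant excess.

**Lemma 6.** *Let $R$ be a real polynomial of degree at most $t$, where $t\ge1$, with $|R(1/M)|\le1$ for all integers $M\ge1$. Then $|R(w)|\le Ct^3\exp(C\sqrt{t^3|w|})$ for all $w\in\mathbb C$.*

*Proof.* Use the variable $y=4t^3w$, and interpolate at $y_0=0$ and $y_i=4t^3/\lfloor4t^3/i^2\rfloor$ for $1\le i\le t$. The polynomial is bounded by one at these nodes, and $i^2\le y_i\le i^2+i/3$. Therefore $|y_i-y_l|\ge|i^2-l^2|\bigl(1-\frac1{3|i-l|}\bigr)$, and
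$$\prod_{l\ne i}|y_i-y_l|\ge\frac ct\,(t-i)!\,(t+i)!\ge\frac ct\,(t!)^2 .$$
On the other hand,
$$\prod_{l\ne i}|y-y_l|\le Ct\,(t!)^2\prod_{l\ge1}\left(1+\frac{|y|}{l^2}\right)\le Ct\,(t!)^2e^{\pi\sqrt{|y|}}.$$
Summing the $t+1$ terms of the Lagrange formula proves the claim. ∎

**Theorem 7.** *For every $0<\kappa<1$ there are $\epsilon_\kappa,C_\kappa>0$ with the following property. Let $k\ge C_\kappa$, $p\ge k^{C_\kappa}$ and $\sqrt p\le n\le p$. Then*
$$\mathcal E(N,m)>\epsilon_\kappa\qquad\text{whenever}\qquad m\le k^{1-\kappa}\log p\quad\text{and}\quad p^3\le N\le p^{k^{1-\kappa}}.$$

*Proof.* Constants in this proof may depend on $\kappa$. The symbol $o(1)$ refers to $k\to\infty$, uniformly over $p\ge k^{C_\kappa}$.

**Construction.** Choose $\ell$ with $(3/2)^{\ell-1}\kappa>2$. Put
$$s=2^{\ell+1},\qquad M=\lfloor k(s-\tfrac14)/8\rfloor,\qquad r=2M,\qquad\tau=\tfrac34 .$$
Thus $u=\mathbf 1_X/(2\sqrt r)$, and $2\sqrt r\lambda$ tends to $\sqrt{s-1/4}$ from below.

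For a small constant $\zeta$, to be chosen later, put
$$\zeta_i=\zeta^{2^{i-1}}\quad(1\le i\le\ell),\qquad\Pi=\zeta_1\cdots\zeta_\ell,\qquad A=\lceil1/\zeta_\ell\rceil .$$
Starting from $M_\ell=M$ and $\phi_\ell=1$, define
$$M_{i-1}=\lceil M_i\phi_i/\zeta_i\rceil,\qquad\phi_{i-1}=\mathbb P\{\mathrm{Poisson}(\zeta_i)\ge2\}.$$
Every $M_i$ has order $M$. Let $B=\binom M{s/2}$ and $K=s!\,A^s$. Choose a prime $q$ with
$$BKq^{s-1}\le p\le2^sBKq^{s-1}. \tag{8}$$
If $C_\kappa$ is large, then $q\ge p^{1/(2s)}$ and $rq\le n/2$.

Build a random forest with $M_i$ nodes at level $i$. The roots are at level $0$ and the leaves are at level $\ell$. The following choices are uniform and independent. Each non-root node $v$ chooses a parent at the preceding level and a label $c_v\in\{1,\dots,A\}\subset\mathbb F_q$. Each non-leaf node $w$ chooses a slope $b_w\in\mathbb F_q$. Values propagate from a parent $w$ to a child $v$ by
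$$a_v=a_w+c_vb_w .$$
Under $P_\theta$, all roots have the value $\theta\in\{1,\dots,J\}\subset\mathbb F_q$, where $J$ is a large constant. Under $P_0$, the values at level $1$ are instead independent and uniform.

The state is the vector of leaf values. Each leaf $v$ owns two positions of the word. They carry two symbols of $\mathbb F_q$, uniform subject to having sum $a_v$.

**Condition (H1).** The conditional law of $W|_S$ depends only on the leaves that have both positions in $S$. If there are more than $t$ such leaves, its point masses are at most $q^{-t}$. We take
$$t=\lfloor M^{1-\kappa/2}\rfloor,\qquad\delta=q^{-t}\le p^{-t/(2s)}.$$

**Condition (H2).** Let $\nu$ denote a probability vector on $\mathbb F_q$, and let $U$ be the uniform one. Let $\nu_{a,b}$ be the law of $a+cb$ for a uniform label $c$. For a function $\Gamma$ of probability vectors, define
$$(\mathcal T_{M'}\Gamma)(\nu)=\mathbb E\,\Gamma\Bigl(\frac1{M'}\sum_{l=1}^{M'}\nu_{a_l,b_l}\Bigr),$$
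where the $a_l\sim\nu$ and $b_l\sim U$ are independent. This operator does not increase the supremum norm.

Let $g$ have degree at most $t$, with $\max|g|\le1$. Let $\Gamma(\nu)$ be its mean when the leaf values are independent with law $\nu$. Then $\Gamma$ is a polynomial of degree at most $t$. Given the values and slopes at one level, the values at the next level are independent and identically distributed. Hence
$$\mathbb E_\theta g=(\mathcal T_{M_0}\cdots\mathcal T_{M_{\ell-1}}\Gamma)(\mathbf 1_{\{\theta\}}),\qquad\mathbb E_0g=(\mathcal T_{M_1}\cdots\mathcal T_{M_{\ell-1}}\Gamma)(U). \tag{9}$$

We claim that every polynomial $\Gamma$ of degree at most $t'$ satisfies
$$\mathcal T_{M'}\Gamma=\Gamma(U)+\sum_{e=1}^{t'}(M')^{-e}\,\Gamma_e,\qquad\deg\Gamma_e\le e, \tag{10}$$
where the $\Gamma_e$ do not depend on $M'$. To see this, expand $\Gamma$ around $U$ into multilinear forms in the vectors $\nu_{a_l,b_l}-U$. These vectors are independent and have mean zero. A term of order $j$ therefore survives only if every index in it occurs at least twice. If it has $i\le j/2$ distinct indices, its expectation has degree at most $i$ in $\nu$. Summing over the choices of these indices produces the factor $M'(M'-1)\cdots(M'-i+1)/(M')^j$. This factor contains only powers $(M')^{-e}$ with $i\le j-i\le e\le j$, which proves (10).

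For fixed $\nu$, apply Lemma 6 to the polynomial in $1/M'$ given by (10). Take $M'$ of order $M$, and use Cauchy's estimate on the circle of radius $2/M'$. For $t'\le M$, discarding the terms with
$$e>C\bigl(\sqrt{t'^3/M}+\log M\bigr)$$
changes $\mathcal T_{M'}\Gamma$ by at most $\max|\Gamma|/M$.

After $j$ such steps, the degree is $O(M^{1-(3/2)^j\kappa/2}+\log M)$. Thus $\mathcal T_{M_1}\cdots\mathcal T_{M_{\ell-1}}\Gamma$ is within $O(1/M)$ of a bounded polynomial $\Gamma'$ of degree at most $t'=O(\log M)$. Apply (10) and Lemma 6 once more, now on the circle of radius $t'^{-3}$. This gives $\mathcal T_{M_0}\Gamma'=\Gamma'(U)+O(t'^6/M)$. By (9), condition (H2) holds with $\eta=o(1)$.

**Counts in the forest.** Call every leaf *full* and *good*. A non-leaf node is

- *full* if it has at least two full children;
- *good* if it has two good children with distinct labels;
- *bad* if it has at least three full children, or two full children with the same label.

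The choices of parents at a level are independent of the subtrees below that level. The Poisson limit for occupancy counts therefore applies inductively from the leaves. A fraction $\phi_i+o(1)$ of level $i$ is full, in probability. The number of full siblings of a given full node at that level is asymptotically $\mathrm{Poisson}(\zeta_i)$.

Delete both positions of every leaf that is joined to a bad ancestor by a path of full nodes. Let $\Omega'$ be the set of remaining positions, and let $X'$ be the graph of $W|_{\Omega'}$. A full node at level $i$ has a full parent with limiting probability at most $\zeta_i$. It has a bad parent with limiting probability at most $\zeta_i^2+\zeta_i/A\le2\zeta_i^2$. Since $\zeta_i=\zeta\prod_{j<i}\zeta_j$,
$$\frac{\mathbb E|X\setminus X'|}r\le\sum_{i=1}^\ell2\zeta_i^2\prod_{j>i}\zeta_j+o(1)=2\ell\zeta\Pi+o(1). \tag{11}$$

Let $\phi_i'$ be the limiting fraction of good nodes at level $i$. The number of good children of a node at level $i-1$ is asymptotically Poisson with mean $\zeta_i\phi_i'/\phi_i$. As $\zeta\to0$, we have $A\to\infty$, and induction gives $\phi_{i-1}'\sim\phi_{i-1}\sim\zeta_i^2/2$. Passing from level $i$ to level $i-1$ thus multiplies the number of good nodes by a factor asymptotic to $\zeta_i/2$. For small $\zeta$ and large $k$,
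$$\mathbb E\,\#\{\text{good roots}\}\ge2^{-\ell-1}\Pi M=\Pi r/(2s). \tag{12}$$

**A good dictionary for each $\theta$.** Two children with distinct labels $c_1,c_2$ and values $a_1,a_2$ determine the value of their parent as
$$(c_2a_1-c_1a_2)/(c_2-c_1). \tag{13}$$
A good root therefore has $s/2$ descendant leaves whose $s$ symbols satisfy an equation $\Lambda=\theta$. Here $\Lambda$ is a nonzero linear form determined by a labeled binary tree. For each set of $s/2$ leaves there are at most $K$ such forms.

Let $D_\theta$ contain $\mathbf 1_Y/\sqrt s$ for the graph $Y$ of every solution of every such equation. By (8), there are at most $p$ of these atoms. Different good roots supply orthogonal atoms, each with correlation $\sqrt s/(2\sqrt r)$ with $x$. Each therefore contributes a gain of at least
$$\frac{(\sqrt s-\sqrt{s-1/4})^2}{8r}\ge\frac1{512rs}.$$
By (12), we may take $a=\Pi/(1024s^2)$ in (H3).

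**Probabilities of small sets.** Condition on the parents and labels, and let $S\subset\Omega'$. Say that $S$ *reveals* a leaf if it contains both of its positions, and reveals any other node if it reveals at least two of its children. A revealed node is full, and it is joined to a leaf with positions in $S$ by a path of full nodes. It is therefore not bad. Hence every revealed non-leaf node has exactly two revealed children, and they have distinct labels.

Given the value of a node, the symbols of $S$ below it are uniform if the node is not revealed. If it is revealed, they are uniform subject to the single equation that computes its value. This follows by induction from the leaves. With one revealed child, the uniform slope makes that child's value uniform. With two, their values are uniform on the line specified by (13).

Thus $W|_S$ is uniform subject to one equation for each revealed root, and each equation uses $s$ positions of its own. The $s$-subsets of $\Omega'$ that reveal a root are disjoint, so there are at most $r/s$ of them. By symmetry among the leaves, a given set of $s/2$ leaves forms such a subset with probability at most $r/(sB)$. For fixed $Y\subset\Omega\times\Sigma$, it follows that
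$$P_\theta\{Y\subset X'\}\le q^{-s}\qquad\text{if }|Y|=s+1, \tag{14}$$
$$\frac1J\sum_\theta P_\theta\{Y\subset X'\}\le q^{-s}+\frac KJ\cdot\frac r{sB}\,q^{-(s-1)}\qquad\text{if }|Y|=s. \tag{15}$$
In (15) we used that the forms take at most $K$ values on $Y$.

**No dictionary is good for many $\theta$.** Fix $D$. By (8) and (14), the probability that some column has $|X'\cap I(d)|>s$ is at most $p\,r^{4(s+1)}q^{-s}=o(1)$. Exclude this event and the failure of (4).

Each column has at most one $s$-set $Y_d$ with $d(Y_d)>\sqrt{s-1/2}$. Indeed, distinct $s$-sets satisfy $\|\mathbf 1_Y+\mathbf 1_{Y'}\|^2\le4s-2$. Remove from $X'$ every $Y_d$ that it contains, and call the result $X''$.

Now $d(X''\cap I(d))\le\sqrt{s-1/2}$ for every column. By (4), the vector $x''=\mathbf 1_{X''}/(2\sqrt r)+z$ satisfies $\|D^Tx''\|_\infty\le\lambda$ for large $k$. So Lemma 1(b) gives $f_D(x)\le|X\setminus X''|/(8r)$. Combining (8), (11) and (15),
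$$b\le\frac{\ell\zeta\Pi}4+\frac{2^sK^2}{8J}+o(1).$$

Choose $\zeta$ so that the first term is at most $a/4$. Then choose $J$ so that the second term is at most $a/4$. Since $t/k^{1-\kappa}\to\infty$ and $k\log p=o(n)$, all the remaining terms in (2) are $o(1)$. The theorem follows with $\epsilon_\kappa=a/4$. ∎

## IV. The Main Algorithm

The learner replaces each block by a surrogate $v_j$ and solves a complete-data DL problem on the surrogates. Below the CS rate, the surrogates carry signed weights. Above it, ordinary back-projections suffice. Throughout this section the scheme is BIG.

### A. One measurement per block

After rescaling one row of $\Phi_j$, we have a pair $(\phi,y)$ with $\phi\sim\mathcal N(0,I_n)$ and $y=\langle\phi,x\rangle$. We use it to imitate $M$ measurements of the same block.

Let $\mathcal B\subset\mathbb R^M$ be the ball of radius $2\sqrt M$. Independently draw $\xi\sim\mathcal N(0,I_M)$, a uniform point $z\in\mathcal B$, and a standard Gaussian $M\times n$ matrix $G'$. With $e=\xi/\|\xi\|$, put
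$$G=e\phi^T+(I-ee^T)G',\qquad v=\frac{G^Tz}M,\qquad w=\frac{\operatorname{vol}\mathcal B}{(2\pi)^{M/2}}\cos\bigl(\langle\xi,z\rangle-\|\xi\|y\bigr). \tag{16}$$

**Lemma 8.** *The matrix $G$ is standard Gaussian, and $|w|\le4^M$. For every bounded measurable $\Psi$ and an independent $g\sim\mathcal N(0,I_M)$,*
$$\mathbb E\,[w\,\Psi(G,z)]=\mathbb E\,[\Psi(G,Gx+g)\,\mathbf 1\{Gx+g\in\mathcal B\}].$$

*Proof.* Given $\xi$, the matrix $G$ is standard Gaussian. Hence $G$, $\xi$ and $z$ are independent. Also, $\|\xi\|y=\langle\xi,Gx\rangle$. Averaging the cosine over $\xi$ gives $e^{-\|z-Gx\|^2/2}$, and integrating over $z$ gives the identity. Finally, $\operatorname{vol}\mathcal B\le(8\pi\exp(1))^{M/2}$, which gives the bound on $w$. ∎

**Algorithm 1** (learning from one measurement per block).

1. Set $M=\lceil Ck\epsilon^{-2}\log p\rceil$.
2. Compute $(v_j,w_j)$ from (16), independently for each block.
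3. Return a maximizer over $\mathcal D_{\epsilon/8}$ of $\hat F(D)=\frac1N\sum_jw_j\min\{f_D(v_j),\frac12\}$.

**Theorem 9.** *For all $n$, $p\ge2$, $k\ge1$ and $0<\epsilon<\frac12$, Algorithm 1 has expected excess at most $\epsilon$ on every image with $N\ge n\,p^{Ck/\epsilon^2}$ blocks.*

*Proof.* Fix $D$ and a block $x$, and let $\tilde v=G^T(Gx+g)/M$. Each entry of $D^T(\tilde v-x)$ is an average of $M$ independent centered variables with bounded sub-exponential norm. By Bernstein's inequality,
$$\mathbb E|f_D(\tilde v)-f_D(x)|\le\sqrt k\;\mathbb E\|D^T(\tilde v-x)\|_\infty\le C\sqrt{k\log p/M}.$$
Chebyshev's inequality gives $\mathbb P\{Gx+g\notin\mathcal B\}\le2/M$. Since $f_D(x)\le\frac12$, Lemma 8 now gives $|\mathbb E\hat F(D)-F(D)|\le\epsilon/8$.

By Hoeffding's inequality,
$$\mathbb E\max_{D\in\mathcal D_{\epsilon/8}}|\hat F(D)-\mathbb E\hat F(D)|\le C4^M\sqrt{\frac{np\log(24\sqrt k/\epsilon)}N}\le\frac\epsilon8 .$$
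Maximizing $\hat F$ in place of $F$ thus costs at most $\epsilon/2$. Restricting to the net costs at most $\epsilon/4$. ∎

### B. Above the compressed sensing rate

Now take $v_j=\Phi_j^Ty_j$, and maximize $\hat F(D)=\frac1N\sum_jf_D(v_j)$ over $\mathcal D$.

**Theorem 10.** *On every image, this learner has expected excess at most*
$$C\sqrt{\frac{k\log p}m}+C\sqrt{\frac{np\log(2k)}{mN}}.$$

*Proof.* Write $x_j=\|x_j\|\bar x_j$ with $\|\bar x_j\|=1$, and put $a_j=\|y_j\|$. By rotation invariance, we may write
$$v_j-x_j=(\|\Phi_j\bar x_j\|^2-1)x_j+\frac{a_j}{\sqrt m}\bigl(g_j-\langle g_j,\bar x_j\rangle\bar x_j\bigr),$$
where the $g_j$ are independent standard Gaussian vectors, independent of $a=(a_j)$. Hence
$$\mathbb E\sup_D|\hat F(D)-F(D)|\le\frac3{\sqrt m}+\frac1{N\sqrt m}\,\mathbb E\sup_D\sum_ja_j\max_{\alpha\in\mathcal A_D}\langle g_j,D\alpha\rangle. \tag{17}$$

Condition on $a$. We use the following consequence of Gaussian concentration. The maximum of $K$ functions of a standard Gaussian vector, each $L$-Lipschitz with mean at most $\mu$, has mean at most $\mu+L\sqrt{2\log K}$.

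Write $D=D'+\lambda H$, where $D'\in\mathcal D_1$ and $H\in\mathcal D$. For $\alpha\in\mathcal A_D$, we have $\|D'\alpha\|\le2$ and
$$\langle g_j,D\alpha\rangle\le\langle g_j,D'\alpha\rangle+\|H^Tg_j\|_\infty .$$
For fixed $D'$, consider the sum
$$\sum_ja_j\max\{\langle g_j,D'\alpha\rangle:\|\alpha\|_1\le\sqrt k,\ \|D'\alpha\|\le2\}.$$
It has mean at most $\|a\|\sqrt{2kN\log(2p)}$ and is $2\|a\|$-Lipschitz. There are at most $(3\sqrt k)^{np}$ choices of $D'$.

Next, $\sup_H\sum_ja_j\|H^Tg_j\|_\infty$ is a maximum over the $(2p)^N$ assignments of a column $i(j)$ and a sign to each block. For a fixed assignment, it equals $\sum_i\|\sum_{j:i(j)=i}\pm a_jg_j\|$. This function has mean at most $\|a\|\sqrt{np}$ and is $\|a\|$-Lipschitz.

Since $\mathbb E\|a\|\le\sqrt N$, the last expectation in (17) is at most $C\sqrt N\bigl(\sqrt{kN\log p}+\sqrt{np\log(2k)}\bigr)$. The excess is at most twice the left side of (17). ∎

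### C. The two regimes

**Theorem 11.** *Fix $0<\epsilon<\frac12$. There are $c,C>0$, depending only on $\epsilon$, such that for $k\ge C$, $p\ge p_0(k,\epsilon)$ and $\sqrt p\le n\le p$,*
$$
\begin{aligned}
p^{ck}&\le N^*(m,\epsilon)\le p^{Ck} &&\text{if } 1\le m\le ck\log p,\\
c\,\frac{np}{m}&\le N^*(m,\epsilon)\le C\,\frac{np}{m}\log k &&\text{if } Ck\log p\le m\le cn .
\end{aligned}
$$
*The BIG scheme attains both upper bounds.*

*Proof.* Theorems 5, 9 and 10 give everything except the second lower bound. Take $c\le\frac14$ and $N=\lfloor cnp/m\rfloor$. Form the image from $p$ independent uniform unit vectors, each repeated at most $\lceil N/p\rceil$ times. Using these vectors as atoms gives $\max F\ge\frac12(1-\lambda)^2$.

Each vector $x$ is measured by at most $m\lceil N/p\rceil\le2cn$ rows. Let $x'$ be its component orthogonal to those rows, so that $\mathbb E\|x-x'\|^2\le2c$. Given the learner's data, $x'$ is rotation invariant in a space of dimension at least $n/2$. Hence $\|\hat D^Tx'\|_\infty\le\lambda$ except with probability $2pe^{-n/(4k)}$.

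By Lemma 1(b), $\mathbb EF(\hat D)\le c+pe^{-n/(4k)}$. The excess therefore exceeds $\epsilon$ when $c$ is small and $k$ and $p$ are large. ∎

## V. Conclusion

Spatial diversity makes the ideal misfit attainable on every sufficiently large image, even from one measurement per block. Below the CS rate, however, the image must have $p^{\Theta(k)}$ blocks in the worst case. Throughout this range, neither additional measurements nor a different non-adaptive block scheme improves the order of the exponent. Above the CS rate, the total number of measurements needed falls to the number of dictionary parameters, up to a factor $\log k$. These statements concern worst-case images, and they leave three directions open.

- *Dictionaries of polynomial size.* The exact order of the exponent is proved here only for $p$ exponential in a power of $k$. Theorem 7 loses a factor $k^\kappa$ and applies only to a small constant accuracy.
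- *Other constraints and schemes.* The lower bounds do not cover the Frobenius normalization, adaptive sensing, or measurements that mix different blocks.
- *Computation.* Both learners solve a global optimization problem, and no running time bound is claimed for them.
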